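# NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMAL SEARCH WITH NONCONCAVE DETECTION FUNCTIONS AND BRANCHING TARGET MOTION

Claude

*Autonomous unpublished manuscript*

Let a target move according to a stochastic process $X$, and let infinitely divisible search effort be available at rate $m(t)$ until time $T$. Stone (1979) characterized the plans which maximize the probability of detection when the detection function $b$ is concave with a bounded derivative. Theorem 1 below contains that characterization and, for *branching* motions, removes every assumption on $b$ except monotonicity. These are motions in continuous time and Euclidean space for which at most countably many paths pass through almost every point of space-time, and paths which have parted meet again only on a null set of times. For them the best detection probability is the same for $b$ as for its concave envelope.

For other motions the conditions remain sufficient but may fail to be necessary. If $b$ is continuous, total effort is finite, and the motion is any continuous process plus an independent offset with a density, they characterize the plans whose optimality is stable under perturbation of the process. If the paths are regular enough and $b$ is S-shaped, the best detection probability is at least $1-1/e$ times that for the envelope, and this constant is sharp.

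## 1. Introduction

In this paper we give necessary and sufficient conditions for the global optimality of a search plan for a moving target in problems where the detection function need not be concave. Such functions arise when a sensor must accumulate some exposure before it becomes effective.

Theorem 1′ of Stone (1979) covers essentially any target motion, but it requires $b$ to be concave with a bounded derivative. It includes the conditions of Brown (1980) for discrete time and space, and those of Stone (1977) and Pursiheimo (1977) for generalized conditionally deterministic motion. Stromquist and Stone (1981) extended the conditions to functionals whose Gateaux differential has a kernel, and Stone, Royset and Washburn (2016) give an account of the later theory. These conditions are of first order, and their sufficiency comes from concavity.

For a *stationary* target in continuous space, concavity is known to be unnecessary. The problem is separable, and Lyapunov's convexity theorem shows that a plan is optimal exactly when it maximizes a Lagrangian pointwise; see Wagner and Stone (1974) and chapter II of Stone (1975). Some motions with a single path through each point reduce to this case (Stone and Richardson (1974)). When paths cross, effort placed at one point is shared by several of them and separability is lost. We know of no earlier multiplier rule which is both necessary and sufficient in that situation for nonconcave $b$.

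Theorem 1 gives such a rule. It holds for every nondecreasing $b$, even a discontinuous one, when the motion is branching. It also holds for every motion when $b$ is concave, with no assumption on derivatives, so that it contains Stone's theorem. The concave case is an application of convex duality. The main new step is lemma 3, which redistributes effort along all the crossing paths at once while respecting the effort constraint at every instant. As in Stone's theorem, no common upper bound is imposed on the effort densities, and we do not assert that an optimal plan exists. Theorem 1 does, however, give the exact loss of every plan.

In §2 we state the problem. In §3 we prove theorem 1 and show by example that some restriction on the motion is needed. In §4 we show that, for continuous motions with an independent offset, the same conditions characterize stable optimality. In §5, under a mild regularity assumption on the paths, we strengthen Stone's necessary conditions and find the largest possible loss relative to the concave envelope for an S-shaped detection function.

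## 2. Problem statement

The search space $Y$ is either $\mathbb R^n$ with Lebesgue measure or a countable set with counting measure. Time ranges over $[0,T]$, which in discrete time means $\{0,\dots,T\}$ with counting measure. We write integrals in all cases. The target's position $X_t(\omega)$ is jointly measurable in $t$ and $\omega\in\Omega$, and $X_t$ has a density $p_t$.

Let $m$ be a positive Borel function of time. The class $\Psi(m)$ of *plans* consists of the Borel functions $\psi\ge0$ on $Y\times[0,T]$ which are dominated by some integrable function of $t$ and satisfy
$$\int_Y\psi(y,t)\,dy=m(t)\quad\text{for all }t.$$
Up to null sets this is Stone's class. We assume it is not empty. A *detection function* is any nondecreasing $b:[0,\infty)\to[0,1]$. Put
$$A_\psi=\int_0^T\psi(X_t,t)\,dt,\qquad P_T[\psi]=E\,b(A_\psi),\qquad V=\sup_{\psi\in\Psi(m)}P_T[\psi].$$
A plan $\psi^*$ is *$T$-optimal* if $P_T[\psi^*]=V$. We write $A^*$ for $A_{\psi^*}$.

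*Partial plans.* We say that a function $\varphi\ge0$ *uses* effort $\int\varphi(y,t)\,dy$ at time $t$. Let $\Phi$ be the convex set of bounded Borel $\varphi\ge0$ which use at most $m(t)$ at each $t$ and vanish for $y$ outside some set of finite measure. Every nonnegative Borel function using at most $m(t)$ is an increasing limit of members of $\Phi$.

Fix a strictly positive probability density $q$ on $Y$. Let $\psi_1(y,t)=\min\{m(t)q(y),1\}$ and $A_1=A_{\psi_1}>0$. Unused effort can always be spent by adding a time-dependent multiple of a fixed plan. Hence, if $0\le\epsilon<1$ and $\chi\ge0$ is Borel, is dominated by an integrable function of $t$, and uses at most $(1-\epsilon)m(t)$, then
$$V\ge E\,b(A_\chi+\epsilon A_1).\tag{2.1}$$

*The concave envelope.* For $s,z\ge0$ define
$$b^+(z)=b(z+),\qquad b^*(s)=\sup_{z\ge0}\,[b(z)-sz],\qquad \hat b(z)=\inf_{s\ge0}\,[b^*(s)+sz].$$
The function $b^*$ is convex and continuous with values in $[0,1]$. The function $\hat b$ is the least continuous concave majorant of $b$. It is nondecreasing, and it satisfies $\hat b\ge b^+$, $\hat b(0)=b^+(0)$ and $\sup\hat b=\sup b$. By monotone convergence,
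$$\hat V\equiv\sup_{\psi\in\Psi(m)}E\,\hat b(A_\psi)=\sup_{\varphi\in\Phi}E\,\hat b(A_\varphi),$$
and clearly $\hat V\ge V$.

*Branching motions.* We call the motion *branching* if time is continuous, $Y=\mathbb R^n$, $\Omega$ is a standard Borel space, $X$ is Borel, and the following hold.

**(B1)** For a.e. $(y,t)$, at most countably many $\omega$ satisfy $X_t(\omega)=y$.

**(B2)** If $X_s(\omega)\ne X_s(\omega')$, then $X_t(\omega)\ne X_t(\omega')$ for a.e. $t>s$.

For example, let $X_t=W+z_I(t)$, where $W$ has a density and $I$ indexes countably many scenarios. This motion is branching if any two scenarios coincide up to some time, possibly $0$, after which the level sets of their difference are null.

For another example, let $X_t=F_I(\Theta,t)$ have a density, where $\Theta\in\mathbb R^n$ and each $F_i$ is continuously differentiable and is analytic in $t$. Then (B1) follows from Sard's theorem and (B2) from analyticity. This covers drift from an unknown position in one of countably many analytic currents. In both examples a path may be crossed by others at every instant.

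## 3. Necessary and sufficient conditions

The conditions use a random multiplier $\xi$ in place of the derivative $b'(A^*)$. For a finite random variable $\xi\ge0$, let
$$D_\xi(y,t)=E[\xi\mid X_t=y]\,p_t(y).$$
More precisely, $D_\xi$ is the $[0,\infty]$-valued Borel function, unique a.e., such that
$$E[\xi A_\psi]=\int_0^T\!\!\int_Y D_\xi\,\psi\,dy\,dt\quad\text{for all Borel }\psi\ge0.$$

**THEOREM 1.** *Let $b$ be a detection function. Suppose that the motion is branching or that $b$ is concave. Then $\psi^*\in\Psi(m)$ is $T$-optimal if and only if there exist a finite random variable $\xi\ge0$ and a Borel function $\lambda:[0,T]\to[0,\infty)$ such that*
$$b(A^*)-\xi A^*=\max_{z\ge0}\,[b(z)-\xi z]\quad\text{a.s.},\tag{3.1}$$
*and, for a.e. $(y,t)$,*
$$D_\xi(y,t)=\lambda(t)\ \text{ if }\psi^*(y,t)>0,\qquad D_\xi(y,t)\le\lambda(t)\ \text{ if }\psi^*(y,t)=0.\tag{3.2}$$
*Moreover $V=\hat V$. Whether or not an optimal plan exists, there is one pair $(\xi,\lambda)$, with $D_\xi\le\lambda$ a.e., such that for every $\psi\in\Psi(m)$,*
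$$V-P_T[\psi]=E\big[b^*(\xi)+\xi A_\psi-b(A_\psi)\big]+\int_0^T\!\!\int_Y(\lambda-D_\xi)\,\psi\,dy\,dt.\tag{3.3}$$

Both integrands in (3.3) are nonnegative. A sequence of plans is therefore maximizing exactly when both terms tend to zero.

*Proof of sufficiency.* This part holds for every motion and every detection function. Taking $z=0$ in (3.1) gives $\xi A^*\le1$, so by (3.2) we have $\int\lambda m\,dt=E[\xi A^*]\le1$. For any plan $\psi$,
$$E\,\hat b(A_\psi)\le E\,b^*(\xi)+E[\xi A_\psi]\le E\,b^*(\xi)+\int_0^T\lambda m\,dt=E\,b(A^*).$$
Thus $P_T[\psi^*]\ge\hat V\ge V$.

*Proof of necessity.* We use three lemmas. The first follows a familiar pattern, a minimax theorem for bounded multipliers followed by an almost sure limit; compare Kramkov and Schachermayer (1999). The resulting bound is related to that of Washburn (1981).

**LEMMA 1.** *For every motion and every detection function there is a pair $(\xi,\lambda)$ with $D_\xi\le\lambda$ a.e. and*
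$$\hat V=E\,b^*(\xi)+\int_0^T\lambda m\,dt.\tag{3.4}$$

PROOF. Put $\lambda_\xi(t)=\operatorname{ess\,sup}_yD_\xi(y,t)$. We first show that
$$\sup_{\varphi\in\Phi}E[\xi A_\varphi]=\int_0^T\lambda_\xi m\,dt.\tag{3.5}$$
The inequality $\le$ is clear. For the converse let $\ell_k=(1-1/k)\min\{\lambda_\xi,k\}$. The set $\{y:D_\xi(y,t)\ge\ell_k(t)\}$ has positive measure. Spread the effort $m(t)$ over it in proportion to $q$, and approximate the result from below by members of $\Phi$. This shows that the supremum is at least $\int\ell_km\,dt$, and we let $k\to\infty$.

Now define
$$J(\xi)=\sup_{\varphi\in\Phi}E[b^*(\xi)+\xi A_\varphi].$$
Then $J\ge\hat V$ and $J$ is convex. By Fatou's lemma $J$ is lower semicontinuous under a.s. convergence.

The set $\{0\le\xi\le k\}$ is convex and weakly compact in $L^2(\Omega)$. On it the last expectation is convex and weakly lower semicontinuous in $\xi$, and it is affine and sup-norm continuous in $\varphi$. The minimax theorem of Sion (1958) gives a minimizer $\xi_k$ of $J$ on this set, with
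$$J(\xi_k)=\sup_{\varphi\in\Phi}E\,b_k(A_\varphi)\le1,\qquad b_k(z)=\min_{0\le s\le k}[b^*(s)+sz].$$
The functions $b_k$ decrease to $\hat b$. The convergence is uniform, by Dini's theorem and the bounds $\hat b\le b_k\le\hat b(\infty)$. Hence $J(\xi_k)\to\hat V$.

We have $E[\xi_kA_1]\le J(\xi_k)\le1$. By the theorem of Komlós (1967), a bounded sequence in $L^1$ has a subsequence whose arithmetic means converge a.e. to an integrable limit. Apply it to the measure $A_1\,d\Pr$, which is equivalent to $\Pr$. The limit $\xi$ is a.s. finite and satisfies $J(\xi)=\hat V$. By (3.5), $\lambda_\xi$ is finite a.e., and we take $\lambda=\lambda_\xi$ a.e. ∎

For any pair as in lemma 1, the right side of (3.3) equals $\hat V-P_T[\psi]$. It vanishes exactly when $\psi$ satisfies (3.1) and (3.2) with that pair. Combining this with the proof of sufficiency, we find that for every motion and every detection function,
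$$\psi^*\text{ satisfies (3.1) and (3.2) for some }(\xi,\lambda)\iff P_T[\psi^*]=\hat V.\tag{3.6}$$

It remains to prove $V=\hat V$. If $b$ is concave, then $\hat b=b^+$. So (2.1) gives $V\ge E\,\hat b((1-\epsilon)A_\varphi)$ for $\varphi\in\Phi$ and $\epsilon>0$, and we let $\epsilon\to0$.

For branching motions we first randomize the effort on a single path, in such a way that accumulated effort never has to be withdrawn. This kind of monotonicity also underlies the uniformly optimal stationary plans of Arkin (1964) and Stone (1975, §2.4).

**LEMMA 2.** *For each integer $d\ge1$ there is a Borel function $f:[0,\infty)\times\{1,\dots,d\}\to[0,d]$ such that, with $Q(z,u)=\int_0^zf(s,u)\,ds$, we have for all $z\ge0$*
$$\frac1d\sum_{u=1}^df(z,u)=1,\qquad\frac1d\sum_{u=1}^db^+(Q(z,u))\ge\hat b(z)-\frac1d.\tag{3.7}$$

PROOF. Since $b^+$ is upper semicontinuous, the set $C=\{\hat b=b^+\}$ is closed. It contains $0$. Near a point outside $C$, replacing $\hat b$ by a short chord gives another continuous concave majorant of $b$. Hence $\hat b$ is affine on each component $(\alpha,\beta)$ of the complement of $C$. Each component is bounded, since otherwise $\hat b(z)=\hat b(\alpha)=b^+(\alpha)\le b^+(z)$ on it.

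Put $f(\cdot,u)=1$ on $C$. Divide each component into $d$ equal intervals, and put $f(\cdot,u)=d$ on the $u$th interval and $0$ on the others. The first part of (3.7) holds, so $Q(z,\cdot)$ has average $z$.

If $z\in C$, then $Q(z,u)=z$. If $z\in(\alpha,\beta)$, then $Q(z,u)\in[\alpha,\beta]$, so $\hat b(Q(z,\cdot))$ has average $\hat b(z)$. Also $Q(z,u)\in\{\alpha,\beta\}\subset C$ for all but at most one $u$. This gives the second part. ∎

**LEMMA 3.** *If the motion is branching, then $V=\hat V$.*

PROOF. We shall multiply the effort at each point by one random factor for each family of paths passing through it. Along a given path, the factor of its own family persists while the others average out.

*Step 1: preparation.* Let $\Lambda\subset Y\times[0,T]$ be a Borel null set outside which (B1) holds. Fix $\epsilon\in(0,\frac12)$ and $d\ge1$, and choose $\delta\in(0,T)$ so that the section of $\Lambda$ at time $\delta$ is null. Let $\varphi\in\Phi$ use at most $(1-2\epsilon)m(t)$ and vanish on $\Lambda$ and for $t\le\delta$. Since $\epsilon$ and $\delta$ may be arbitrarily small and $\hat b$ is continuous, it is enough to prove
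$$V\ge E\,\hat b(A_\varphi)-\epsilon-1/d.\tag{3.8}$$

Delete from $\Omega$ the null set on which $(X_\delta,\delta)\in\Lambda$. Call $X_\delta(\omega)$ the *label* of $\omega$. Each label now belongs to at most countably many $\omega$. Put
$$a(\omega,t)=\int_0^t\varphi(X_s(\omega),s)\,ds.$$

The Lusin–Novikov theorem states that a Borel set with countable sections in a product of standard Borel spaces is a countable union of Borel graphs (Kechris (1995), theorem 18.10). So there are Borel maps $\omega_1,\omega_2,\dots$, defined on Borel subsets of $(Y\times(\delta,T])\setminus\Lambda$, whose values at each such point $(y,t)$ are exactly the $\omega$ with $X_t(\omega)=y$.

Let $G_K(\omega)$ be the set of $t$ for which $\omega=\omega_k(X_t(\omega),t)$ for some $k\le K$. Then
$$R_K\equiv\int_{[0,T]\setminus G_K}\varphi(X_t,t)\,dt\downarrow0\quad\text{as }K\to\infty.$$
Fix $K$ so that $\Pr\{dR_K\ge\epsilon A_1/2\}\le\epsilon$.

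Let $L(y,t)$ be the set of labels of those of $\omega_1(y,t),\dots,\omega_K(y,t)$ which are defined. For $x\in L(y,t)$ put $a_x(y,t)=a(\omega_k(y,t),t)$, where $k$ is the first index having label $x$.

*Step 2: a random allocation.* Let $U_r:Y\to\{1,\dots,d\}$ be constant on each half-open dyadic cube of side $2^{-r}$. Its values on the cubes are to be uniformly distributed and independent of each other and of $X$. Write $E'$ for expectation over $U_r$. With $f$ from lemma 2, define
$$\varphi_r(y,t)=\varphi(y,t)\prod_{x\in L(y,t)}f\big(a_x(y,t),U_r(x)\big).$$
Then $0\le\varphi_r\le d^K\varphi$.

We shall use the following observation twice. Let $\mu$ be a finite measure on a parameter space. Let $H_r(v)=\prod_{x\in L(v)}f(a_x(v),U_r(x))$ depend measurably on the parameter $v$ and have at most $K$ factors. If $L(v)\cap L(v')=\emptyset$ for $\mu\times\mu$-a.e. $(v,v')$, then
$$E'\Big[\Big(\int(H_r-1)\,d\mu\Big)^2\Big]\to0\quad\text{as }r\to\infty.\tag{3.9}$$
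Indeed, for such a pair and all large $r$, the points of $L(v)\cup L(v')$ lie in distinct cubes. Then $H_r(v)$ and $H_r(v')$ are independent, and both have mean $1$ by (3.7). Expanding the square and using bounded convergence gives (3.9).

*Step 3: the effort constraint.* Fix $t$. For each $y$, only countably many paths have a label in $L(y,t)$. So $L(y',t)$ meets $L(y,t)$ for only countably many $y'$. By (3.9) with $d\mu=\varphi(y,t)\,dy$, the effort used by $\varphi_r$ at time $t$ converges in probability to that used by $\varphi$.

Let $O_r$ be the set of times at which $\varphi_r$ uses more than $(1-\epsilon)m(t)$. By bounded convergence its Lebesgue measure satisfies $E'|O_r|\to0$. Let $\chi_r$ equal $\varphi_r$ for $t\notin O_r$ and $0$ for $t\in O_r$. Every realization of $\chi_r$ may be used in (2.1), and
$$A_{\chi_r}\ge A_{\varphi_r}-d^K\|\varphi\|_\infty|O_r|.\tag{3.10}$$

*Step 4: the effort along a path.* Fix $\omega$, with label $x$, and let $\omega'$ have the same label. By (B2), the two paths meet only on a null set of times after the infimum of the times at which they differ. Hence $a(\omega',t)=a(\omega,t)$ for a.e. $t$ at which they meet. There are only countably many such $\omega'$. So for a.e. $t\in G_K(\omega)$,
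$$\varphi_r(X_t,t)=\varphi(X_t,t)\,f\big(a(\omega,t),U_r(x)\big)\,H_r(t),$$
where $H_r(t)$ is the product of the factors belonging to $L'(t)=L(X_t,t)\setminus\{x\}$.

Fix $s$. If $L'(t)$ meets $L'(s)$, then one of the countably many paths with a label in $L'(s)$ meets $\omega$ at time $t>\delta$. Each of these paths differs from $\omega$ at time $\delta$. By (B2), such $t$ form a null set. Thus (3.9) applies to each of the $d$ measures
$$d\mu_u=1_{G_K}(t)\,\varphi(X_t,t)\,f(a(\omega,t),u)\,dt.$$
The substitution $z=a(\omega,t)$ gives
$$\int_0^T\varphi(X_t,t)f(a(\omega,t),u)\,dt=Q(A_\varphi,u),$$
so $\mu_u$ has mass at least $Q(A_\varphi,u)-dR_K$. Together with (3.10), this yields
$$A_{\chi_r}\ge Q\big(A_\varphi,U_r(X_\delta)\big)-dR_K-e_r,$$
where
$$e_r=\max_u\Big|\int(H_r-1)\,d\mu_u\Big|+d^K\|\varphi\|_\infty|O_r|.$$
The errors $e_r$ are uniformly bounded, and $E'e_r\to0$ for each $\omega$.

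*Step 5: conclusion.* Since $A_1>0$, the choice of $K$ shows that
$$A_{\chi_r}+\epsilon A_1>Q\big(A_\varphi,U_r(X_\delta)\big)$$
with joint probability at least $1-\epsilon-o(1)$. By (2.1) and (3.7),
$$\begin{aligned}V&\ge E'E\,b(A_{\chi_r}+\epsilon A_1)\\&\ge EE'\,b^+\big(Q(A_\varphi,U_r(X_\delta))\big)-\epsilon-o(1)\\&\ge E\,\hat b(A_\varphi)-1/d-\epsilon-o(1).\end{aligned}$$
This proves (3.8), and with it lemma 3 and theorem 1. ∎

We next relate theorem 1 to Stone's conditions and examine its hypotheses.

*Concave detection functions.* If $b$ is concave with a bounded derivative, (3.1) says that $\xi=b'(A^*)$ where $A^*>0$ and that $\xi\ge b'(0)$ where $A^*=0$. Lowering $\xi$ to $b'(0)$ on the latter event does not increase $D_\xi$, and it leaves $D_\xi$ unchanged a.e. on $\{\psi^*>0\}$. We may therefore take $\xi=b'(A^*)$, and (3.2) becomes condition (3.16) of Stone (1979).

*Nonconcave detection functions.* Condition (3.1) holds for $b$ exactly when it holds for $\hat b$ and $b(A^*)=\hat b(A^*)$ a.s. Suppose the motion is branching and $\hat b$ has a bounded derivative. Then a plan is optimal if and only if it satisfies Stone's conditions for $\hat b$ and gives almost every path an amount of effort at which $b$ touches $\hat b$.

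*Condition (B2) cannot be dropped.* Take $n=1$, $T=2$ and $m\equiv2$. Let $\Theta$ be uniform on $[0,1)$. Independently, let the route $ij$ be $00,01,10,11$ with probabilities $\frac17,\frac17,\frac17,\frac47$. The target is at $i+\Theta$ for $t<1$ and at $j+\Theta$ for $t\ge1$, so (B1) holds. Let $b$ equal $0$ on $[0,2)$, $\frac45$ on $[2,3)$ and $1$ on $[3,\infty)$.

The plan with density $\frac12$ on $[0,1)$ and $\frac32$ on $[1,2)$ gives the four routes the efforts $1,2,2,3$. It satisfies (3.1) and (3.2) for $\hat b$, with $\xi=\frac25,\frac3{10},\frac3{10},\frac1{10}$ and $\lambda\equiv\frac1{10}$. This pair therefore satisfies (3.4). A plan with $P_T=\hat V$ would consequently have, for a.e. $\Theta$,
$$A_{00}\in\{0,2\},\qquad A_{01}=A_{10}=2,\qquad A_{11}=3.$$
But every plan has $A_{00}+A_{11}=A_{01}+A_{10}$. By (3.6), no plan satisfies the conditions for $b$.

An optimal plan nevertheless exists. For each $\Theta$, a plan determines the four efforts received in the two cells during the two periods. Truncating them at $3$ gives a vector $e\in[0,3]^4$, and the conditional detection probability $F(e)$ is upper semicontinuous. The set $\{(e,v):0\le v\le F(e)\}$ is compact, and so is its convex hull. Averaging over $\Theta$ maps each plan into this hull. Maximize $v$ over the hull subject to the two effort inequalities. The maximizer is a finite convex combination, so a step function of $\Theta$ attains its value.

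The same example shows that the conditions need not be necessary in discrete time. We do not know whether (B1) can be dropped when (B2) holds.

## 4. Stable optimality

In this section time is continuous, $Y=\mathbb R^n$, $m$ is integrable and $b$ is continuous. We suppose that
$$X_t=W+Z_t,$$
where $Z$ is any process with continuous paths and $W$ is independent of $Z$ with a fixed density $w$. The offset $W$ may be an unknown starting position or a navigation error.

Let $\Gamma$ be the space of probability laws on $C([0,T];\mathbb R^n)$, with weak convergence. We write $P^\gamma_T$, $V(\gamma)$ and $\hat V(\gamma)$ when $Z$ has law $\gamma$. A plan $\psi^*$ is *stably optimal* at $\gamma$ if
$$V(\gamma_k)-P_T^{\gamma_k}[\psi^*]\to0\quad\text{whenever }\gamma_k\to\gamma.$$

**THEOREM 2.** *Under the assumptions of this section:*

(i) *For every $\gamma\in\Gamma$, a plan is stably optimal at $\gamma$ if and only if it satisfies (3.1) and (3.2) for some $(\xi,\lambda)$.*

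(ii) *There is a dense $G_\delta$ subset of $\Gamma$, depending only on $w$ and $m$, on which the conclusions of theorem 1 hold for every continuous detection function.*

PROOF. Write $A_\psi(x,z)=\int\psi(x+z(t),t)\,dt$. Translation is continuous in $L^1$ and $m$ is integrable, so $z\mapsto A_\psi(\cdot,z)$ is continuous into $L^1(\mathbb R^n)$. Hence $\int w(x)\,b(A_\psi(x,z))\,dx$ is bounded and continuous in $z$. It follows that $P_T^\gamma[\psi]$ is continuous in $\gamma$ and that $V(\gamma)$ is lower semicontinuous.

We show next that $\hat V(\gamma)$ is continuous. Let $\kappa$ be a smooth symmetric probability density with compact support. Convolution in $y$ with $\kappa$ maps $\Psi(m)$ into itself, and $A_{\kappa*\psi}(\cdot,z)=\kappa*A_\psi(\cdot,z)$. Put $\hat V_\kappa(\gamma)=\sup_\psi E\,\hat b(A_{\kappa*\psi})$. Jensen's inequality gives
$$\hat V(\gamma)-\|\kappa*w-w\|_1\le\hat V_\kappa(\gamma)\le\hat V(\gamma).\tag{4.1}$$
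For every plan $\psi$ we also have
$$|A_{\kappa*\psi}(x,z)-A_{\kappa*\psi}(x,z')|\le\|\nabla\kappa\|_\infty\,\|z-z'\|_\infty\int_0^Tm\,dt.$$
The function $\hat b$ is bounded and uniformly continuous. Representing a weakly convergent sequence of laws by a.s. convergent paths, we conclude that $\hat V_\kappa$ is continuous. By (4.1), $\hat V$ is a uniform limit of such functions.

The laws which give branching motions are dense. To see this, take a law with finitely many atoms $z_i$ and replace $z_i(t)$ by $z_i(t)+tv_i$. For any continuous $g$, a level set of $g(t)+tv$ and a level set of $g(t)+tv'$ share at most one point when $v\ne v'$. So only countably many $v$ give a level set of positive measure. We may thus choose the $v_i$ successively, and arbitrarily small, so that all differences of the new paths have null level sets.

Now $V\le\hat V$ on $\Gamma$, with equality on a dense set by lemma 3. Therefore
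$$\limsup_{\gamma'\to\gamma}\big(V(\gamma')-P_T^{\gamma'}[\psi^*]\big)=\hat V(\gamma)-P_T^\gamma[\psi^*],\tag{4.2}$$
and (i) follows from (3.6).

The function $\hat V-V$ is nonnegative and upper semicontinuous. Its zero set is therefore a $G_\delta$, and it contains the branching laws. Intersect these sets over a countable, uniformly dense family of continuous detection functions. Since $V$ and $\hat V$ are Lipschitz in $b$ for the sup norm, (ii) follows. ∎

*Motions without an offset.* Let $X$ be any process with continuous paths, law $\gamma$ and densities $p_t$. Give it the offset $hW$, where $h>0$. Then $\psi^*$ satisfies (3.1) and (3.2) for $X$ if and only if the left side of (4.2) tends to $0$ as $h\to0$.

Indeed, for a fixed plan, $A_\psi$ converges in mean as $h\to0$, by continuity of translation and dominated convergence. So its detection probabilities for $b$ and for $\hat b$ both converge. The offset cannot increase $\hat V$, since a translate of a plan is a plan. Hence $\hat V$ converges too, and (3.6) applies.

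## 5. The special case of regular paths

We return to ordinary optimality, in continuous time with $Y=\mathbb R^n$. Call the paths *regular* if they are right-continuous and, for a.e. $(\omega,t)$,
$$\sup_{|s-t|\le\delta}|X_s-X_t|=o(\delta^{1/n})\quad\text{as }\delta\to0.\tag{5.1}$$
Condition (5.1) holds for a.e. differentiable paths when $n\ge2$, and for Brownian motion when $n\ge3$.

Call $b$ *S-shaped* if, for some $z_0>0$, we have $\hat b(z)=z\,b(z_0)/z_0$ on $[0,z_0]$ and $\hat b=b$ on $[z_0,\infty)$. This includes the threshold function $1_{\{z\ge z_0\}}$. It also includes every continuous $b$ with $b(0)=0$ which is convex on an initial interval and concave thereafter.

**THEOREM 3.** *Suppose the paths are regular.*

(i) *If $b$ has a bounded derivative and $\psi^*$ is $T$-optimal, then there is a $\lambda$ such that (3.2) holds with $\xi=b'(A^*)$ and, for every $z>0$,*
$$E\Big[\frac{b(A^*+z)-b(A^*)}{z}\,\Big|\,X_t=y\Big]\,p_t(y)\le\lambda(t)\quad\text{for a.e. }(y,t).\tag{5.2}$$

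(ii) *If $b$ is S-shaped, then $(1-1/e)\hat V\le V\le\hat V$. The constant $1-1/e$ cannot be increased.*

Stone's necessary condition is the part of (i) which concerns $b'$. Condition (5.2) does not follow from it. For a stationary target distributed uniformly on a cube, the uniform plan satisfies Stone's condition, but it violates (5.2) if $b$ is strictly convex near $A^*$.

The proof uses a form of the random search of Koopman (1956).

**LEMMA 4.** *Suppose the paths are regular. Let $z>0$ and $\varphi\in\Phi$. Let $\chi\ge0$ be Borel and dominated by an integrable function of $t$, and let $\chi+\varphi$ use at most $m(t)$. Then*
$$V\ge E\,b(A_\chi+zN),$$
*where $N$, given $\omega$, is Poisson with mean $A_\varphi/z$.*

PROOF. Let $M(t)=\int\varphi(y,t)\,dy$, which is bounded. Divide $[0,T)$ into half-open intervals $I_j$ of length $\delta$, and put $v_j=z^{-1}\int_{I_j}M\,dt$. For each $j$ with $v_j>0$, independently choose a point with density $(zv_j)^{-1}\int_{I_j}\varphi(y,t)\,dt$. During $I_j$, apply effort density $M(t)/v_j$ to the closed cube of volume $v_j$ centered at that point.

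This uses effort $M(t)$, and a target which stays in the cube throughout $I_j$ receives $z$. Let $N_\delta$ count the intervals in which that happens. By (2.1), $V\ge E\,b(A_\chi+zN_\delta)$.

Given $\omega$, let $S_j$ be the set of centers whose cubes contain the path throughout $I_j$. For every $t\in I_j$, the set $S_j$ lies in the cube of volume $v_j$ centered at $X_t$. Thus $N_\delta$ is a sum of independent indicators with means
$$\pi_j=\frac1{zv_j}\int_{S_j}\int_{I_j}\varphi\,dt\,dy\le\frac{\delta\|\varphi\|_\infty}{z}.$$

For $t\in I_j$, let $\varphi^\delta(y,t)$ be the average of $\varphi$ over the product of $I_j$ with the cube of volume $v_j$ centered at $y$. When $v_j=0$, put $\pi_j=0$ and $\varphi^\delta=0$. The averaging operators are $L^1$ contractions and the cubes shrink uniformly, so $\varphi^\delta\to\varphi$ in $L^1$. These functions are uniformly bounded and $X_t$ has a density, so
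$$E\int_0^T|\varphi^\delta-\varphi|(X_t,t)\,dt\to0.$$

For $t\in I_j$ with $v_j>0$ we have
$$0\le\varphi^\delta(X_t,t)-z\pi_j/\delta\le\|\varphi\|_\infty\,(1-|S_j|/v_j).\tag{5.3}$$
At a Lebesgue point of $M$ with $M(t)>0$, we have $v_j\sim\delta M(t)/z$. If (5.1) holds there, then $|S_j|/v_j\to1$. On $\{t:M(t)=0\}$, the middle member of (5.3) is at most $\varphi^\delta(X_t,t)$, which tends to $0$ in mean on that set. Integrating over $t$ gives $\sum_j\pi_j\to A_\varphi/z$ in mean.

By the inequality of Le Cam (1960), the conditional law of $N_\delta$ is within total variation distance $\sum_j\pi_j^2=O(\delta)$ of the Poisson law with mean $\sum_j\pi_j$. Letting $\delta\to0$ proves the lemma. ∎

*Proof of theorem 3(i).* Put $\xi=b'(A^*)$ and $\xi_z=[b(A^*+z)-b(A^*)]/z$. Define
$$\lambda(t)=\frac1{m(t)}\int_YD_\xi\,\psi^*\,dy,$$
which is finite a.e. Let $B$ be a Borel set of times, and let $\varphi\in\Phi$ vanish for $t\notin B$. For $0<\theta<1$, apply lemma 4 to $\theta\varphi$ and $\chi=(1-\theta1_B)\psi^*$. This gives
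$$P_T[\psi^*]\ge E\,b\big(A^*-\theta A_{1_B\psi^*}+zN\big).$$
Uniformly in $\omega$, we have $\Pr\{N=1\mid\omega\}=\theta A_\varphi/z+O(\theta^2)$ and $\Pr\{N\ge2\mid\omega\}=O(\theta^2)$. Differentiating at $\theta=0$ by dominated convergence, we get
$$E[\xi_zA_\varphi]\le E[\xi A_{1_B\psi^*}]=\int_B\lambda m\,dt.$$
Letting $z\to0$ gives the same bound for $E[\xi A_\varphi]$.

Take the supremum over $\varphi$ as in (3.5). Since $B$ is arbitrary, $D_{\xi_z}\le\lambda$ and $D_\xi\le\lambda$ a.e. The first inequality is (5.2). The second, together with the definition of $\lambda$, gives (3.2). ∎

*Proof of theorem 3(ii).* The estimate is of the type used for correlation gaps; see Agrawal et al. (2012). Since $\hat b$ is bounded, concave and linear on $[0,z_0]$, there is a measure $\nu$ on $[1,\infty)$ such that
$$\hat b(z_0x)=\int\min\{x,c\}\,\nu(dc)\quad\text{for }x\ge0.$$
For $c\ge1$ and integers $k\ge0$ we have $\min\{k,c\}\ge c\,[1-(1-1/c)^k]$. If $N$ is Poisson with mean $x$, it follows that
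$$E\min\{N,c\}\ge c\,(1-e^{-x/c})\ge(1-1/e)\min\{x,c\}.$$
Also $b(z_0N)=\hat b(z_0N)$. Lemma 4 with $\chi=0$ and $z=z_0$ now gives $V\ge(1-1/e)\,E\,\hat b(A_\varphi)$ for every $\varphi\in\Phi$, which is the lower bound.

For sharpness we use Feige's conjecture, proved by Fu et al. (2026) and by Nie and Wei (2026). It states that a sum of $k$ independent nonnegative random variables, each with mean at most $1$, is less than $k+1$ with probability at least $1/e$.

Take $T=k$, $m\equiv1/(k+1)$ and $b=1_{\{z\ge1\}}$. During each unit interval of time, let the target rest at a new independent uniform point of the unit cube. These paths are regular. For every plan, $(k+1)A_\psi$ is a sum of the kind just described, so $V\le1-1/e$. Since $\hat b(z)=\min\{z,1\}$, the uniform plan shows that $\hat V\ge k/(k+1)$. Letting $k\to\infty$ completes the proof. ∎
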